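# THE CLEAN RISK OF CLASSIFIERS TRAINED ON NOISY INPUTS: THE EXACT CONSTANT FOR EVERY ADDITIVE NOISE LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier trained on noisy inputs is usually validated on noisy inputs too, in the hope that it will do at least as well once the noise is removed. We determine how badly this hope can fail. For every additive noise law $\nu$ on $\mathbb R^p$, we find the smallest constant such that the clean risk of a noisy-risk minimizer is at most that constant times its noisy risk, for all data distributions, losses and shift-invariant classes. The constant is $1/\alpha(\nu)$. Here $\alpha(\nu)$ is the largest $\alpha$ for which the noise is the sum of a Lévy process stopped at an exponential time and an independent term that vanishes with probability $\alpha$. Thus the constant is one for multivariate Laplace noise of any level and infinite for Gaussian noise of any level. It is exactly $1/s$ when data with Gaussian noise are pooled with a fraction $s$ of clean data. We extend the bound to approximate minimizers, with a sharp dimension-free remainder, and hence to finite samples. We also give an augmentation method that lowers $1/s$ to any target down to one by adding more noise. For high-dimensional noise with i.i.d. coordinates, the amount it adds is asymptotically the least possible.

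## 1 INTRODUCTION

Training inputs are often measured less precisely than the inputs on which a classifier is later used. Anonymous (n.d.) studies this situation through the *naive classifier*, which minimizes a surrogate risk on the noisy inputs and is then evaluated on clean ones. That paper bounds the excess clean risk for Lipschitz classes, with a bias term proportional to the square root of the noise level. It proposes to dilute this term by appending precisely measured examples.

Unless the noise is small, such a bound says little. What the practitioner can observe is the risk on data like the training data. This suggests a different question: **if the naive classifier does well on noisy inputs, how well must it do on clean inputs?** Removing independent noise cannot increase the Bayes risk, but here the classifier is not retrained. We show that the answer depends on the shape of the noise law and not on its scale, and we give it exactly for every law.

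### 1.1 Related Work

The closest result is Theorem 2 of Anonymous (n.d.). Its proof compares clean and noisy risks additively, through the Lipschitz constant of the whole class. Pal and Sulam (2023) bound the clean risk of randomized smoothing after noise-augmented training, in terms of the geometry of the decision regions. Tahmassebpur et al. (2026) study networks trained and tested at different corruption levels. For label noise, Cannings, Fan, and Samworth (2020) bound the clean excess risk by a multiple of the noisy excess risk. We know of no earlier determination of the best multiplicative constant for input noise.

Another line of work corrects the loss using the noise law. Examples are deconvolution classifiers (Loustau and Marteau 2013) and the derivative corrections available under Laplace errors (Hong and Tamer 2003). Our first two theorems concern the uncorrected classifier. Adding noise to data that are already noisy is the starting point of SIMEX (Cook and Stefanski 1994). Dao et al. (2019) model augmentation by a Markov chain with restarts, which applies a geometric number of transformations. Our algorithm combines these two devices.

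Geometrically infinitely divisible laws were introduced by Klebanov, Maniya, and Melamed (1985). They are the resolvent measures of Lévy processes. The link between resolvents, generators and maximum principles is classical (Hunt 1957; Courrège 1966; Berg and Forst 1975). The case of constant one below is a form of that link, and we claim no novelty for its analytic content. The new point is that *every* finite constant forces a factorization of the noise, and that the best factorization gives the best constant.

### 1.2 Our Contributions

- **The Exact Constant.** Theorem 1 identifies the worst ratio of clean to noisy risk for every additive noise law, with no moment or smoothness assumption on the noise.
- **A Finite-Sample Guarantee.** Theorem 2 covers approximate and empirical minimizers. For Laplace noise, it bounds the expected clean risk by the expected training risk plus a term that vanishes with the Rademacher complexity, at any fixed noise level.
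- **An Optimal Augmentation Method.** Theorem 3 finds the asymptotically exact trade-off between the constant and the noise level when some clean data are available.
- **Explicit Values.** We compute the constant for common noise models. For pooled Gaussian data in high dimension, even the Bayes classifier approaches it.

Section 2 fixes the framework, Section 3 states the results, and Section 4 gives examples. All proofs are in the appendices.

## 2 CLASSIFICATION FRAMEWORK

Let $(X,Y)$ have law $\mathcal D$ on $\mathbb R^p\times\{-1,+1\}$. The noisy input is $X^*=X+e$, where $e\sim\nu$ is independent of $(X,Y)$. For a measurable $f:\mathbb R^p\to[-1,1]$ and a bounded measurable loss $\varphi:[-1,1]\to[0,\infty)$, the *clean* and *noisy risks* are

$$R_\varphi(f)\triangleq\mathbb E\,\varphi(-Yf(X)),\qquad R^*_\varphi(f)\triangleq\mathbb E\,\varphi(-Yf(X^*)).$$

The hinge loss is $\varphi(u)=1+u$, and the 0-1 loss is $\varphi(u)=\mathbb 1_{\{u\ge0\}}$.

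A training sample consists of independent pairs $(X_i^*,Y_i)$, $i=1,\dots,n$, with a common $\mathcal D$ and possibly different noise laws $\nu_i$. A clean example has $\nu_i=\delta_0$. We then put $\nu=n^{-1}\sum_i\nu_i$, so that $R^*_\varphi(f)$ is the expectation of the training risk

$$\hat R^*_\varphi(f)\triangleq\frac1n\sum_{i=1}^n\varphi(-Y_if(X_i^*)).$$

Write $f_a(x)=f(x+a)$. A class $\mathcal F$ is *shift-invariant* if $f\in\mathcal F$ implies $f_a\in\mathcal F$ for all $a$. Examples are all measurable classifiers, all $L$-Lipschitz ones, decision trees of a given size, and networks whose first layer is fully connected with free biases. Any class becomes shift-invariant if an input offset is learned with it.

A *problem* is a triple $(\mathcal D,\mathcal F,\varphi)$ in which $\mathcal F$ is shift-invariant and at least one of the following holds:

(a). $\varphi$ and all members of $\mathcal F$ are continuous;

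(b). $X$ has a Lebesgue density.

In either case $r(a)=R_\varphi(f_a)$ is continuous, by dominated convergence or by continuity of translation in $L^1$. For a function $r$ on $\mathbb R^p$, write $r^*(a)\triangleq\mathbb E\,r(a+e)$. By independence,

$$r(a)=R_\varphi(f_a)\quad\text{implies}\quad r^*(a)=R^*_\varphi(f_a).\tag{1}$$

Throughout, $T$ is a standard exponential variable independent of everything else. A random vector $G$ is *geometrically infinitely divisible* (GID) if it has the law of $\xi_T$ for a Lévy process $\xi$ started at zero. Brownian motion gives the multivariate Laplace vector $\sqrt T Z$ with $Z\sim N(0,\Sigma)$. The zero process gives $G=0$.

**Definition 1.** *The effective clean fraction of $\nu$ is*

$$\alpha(\nu)\triangleq\sup\big\{\mathbb P(W=0):\ G+W\sim\nu,\ G\text{ is GID},\ G\text{ and }W\text{ are independent}\big\}.$$

This number lies in $[\nu(\{0\}),1]$ and does not change when the noise is rescaled. Our risk bounds rest on the following maximum principle, proved in Appendix B.1.

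**Lemma 1.** *Let $\xi_T+W\sim\nu$, where $W$ is independent of $(\xi,T)$ and $\mathbb P(W=0)\ge\beta>0$. Let $r\ge0$ be continuous with $r^*(0)<\infty$, and put $m=\inf r^*$. Then for all $t>0$,*

$$r^*(0)-m\ \ge\ \int_0^t\exp(-u)\,\{\beta\,\mathbb E\,r(\xi_u)-m\}\,du.\tag{2}$$

*If $r^*$ has a global minimum at $0$, then $\beta r(0)\le r^*(0)$. If $\xi$ has continuous paths, a local minimum suffices.*

## 3 CLASSIFICATION WITH NOISY INPUTS

We first consider the population naive classifier, that is, any $f^*\in\arg\min_{f\in\mathcal F}R^*_\varphi(f)$.

**Theorem 1.** *Let $\nu$ be any probability law on $\mathbb R^p$. In every problem, every naive classifier satisfies*

$$\alpha(\nu)\,R_\varphi(f^*)\le R^*_\varphi(f^*).\tag{3}$$

*Conversely, for every $\beta\in(\alpha(\nu),1]$ there are a problem and a naive classifier with $\beta R_\varphi(f^*)>R^*_\varphi(f^*)$. The problem can be chosen with the 0-1 loss. It can also be chosen with the hinge loss and a convex, uniformly Lipschitz class of Rademacher complexity $O(n^{-1/2})$.*

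The proof is in Appendix B.2. A constant classifier has equal clean and noisy risks, so no constant below one is possible. The best $C$ in $R_\varphi(f^*)\le C R^*_\varphi(f^*)$ is therefore exactly $1/\alpha(\nu)$, and none exists if $\alpha(\nu)=0$.

One source of such a bound is obvious: if a fraction $s$ of the examples is clean, then $sR_\varphi(f)\le R^*_\varphi(f)$ for every $f$. A second source is the maximum principle, which applies only to minimizers. Theorem 1 says that every bound of this form is a composition of these two.

Inequality (3) uses only that $f^*$ is optimal among its own shifts. For multivariate Laplace noise, local optimality is enough, by the last sentence of Lemma 1. So under this noise, every local minimizer of the noisy risk of a network as in Section 2 has clean risk at most its noisy risk.

In practice the minimization is inexact. Define

$$\Delta(f)\triangleq R^*_\varphi(f)-\inf_aR^*_\varphi(f_a),\qquad \mathcal R_n\triangleq\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(X^*_i),$$

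where the $\sigma_i$ are independent uniform signs. Let $\hat f^*$ minimize $\hat R^*_\varphi$ over $\mathcal F$. As usual, we assume that it exists and that it and the relevant suprema are measurable.

**Theorem 2.** *Let $G+W\sim\nu$, where $G$ is GID with mean zero and $D_G=\mathbb E\|G\|^2<\infty$, and $W$ is independent of $G$ with $\mathbb P(W=0)\ge\beta>0$. Consider a problem in which $\varphi$ is $L_\varphi$-Lipschitz and all members of $\mathcal F$ are $L_{\mathcal F}$-Lipschitz. Put $L=L_\varphi L_{\mathcal F}$. Then every $f\in\mathcal F$ satisfies*

$$\beta R_\varphi(f)\le R^*_\varphi(f)+\{3\beta^2L^2D_G\,\Delta(f)\}^{1/3}.\tag{4}$$

*For any positive $\beta$, $L$ and $D_G$, the constant $3$ cannot be lowered, nor the exponent of $\Delta(f)$ raised, in a bound valid for all $p$. Furthermore,*

$$\beta\,\mathbb E R_\varphi(\hat f^*)\le\mathbb E\hat R^*_\varphi(\hat f^*)+2L_\varphi\mathcal R_n+L_\varphi\{6\beta^2L_{\mathcal F}^2D_G\,\mathcal R_n\}^{1/3}.\tag{5}$$

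The proof is in Appendix B.3. To compare (5) with earlier work, take $\beta=1$, let $f_0$ minimize the clean risk, and let $D_i=\int\|x\|^2\nu_i(dx)$. We have $\mathbb E\hat R^*_\varphi(\hat f^*)\le R^*_\varphi(f_0)$. So the part of the excess risk bound that remains as $\mathcal R_n\to0$ is

$$R^*_\varphi(f_0)-R_\varphi(f_0)\le\frac{L_\varphi\operatorname{Lip}(f_0)}n\sum_i\sqrt{D_i}.$$

The corresponding term in Anonymous (n.d.) is $2L_\varphi L_{\mathcal F}n^{-1}\sum_i\sqrt{D_i}$. Ours is at most half of it, and it involves the noise sensitivity of one classifier instead of the whole class.

We now turn to augmentation. Suppose that $n$ examples have centered noise $\nu$ of level $D=\mathbb E\|e\|^2<\infty$, and that $\tilde n\ge1$ further examples are clean. Put $s=\tilde n/(n+\tilde n)$. Plain pooling gives a constant of at most $1/s$, with equality for Gaussian noise (Section 4). If we can sample from $\nu$, Algorithm 1 lowers the constant without any further clean data.

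> **Algorithm 1** Geometric Augmentation
>
> 1: **Input:** The noisy sample, the clean sample, and a target $\beta\in[s,1]$. Put $\theta=s/\beta$.
>
> 2: **Counts:** For each noisy example, independently draw $N_i$ with $\mathbb P(N_i=j)=\theta(1-\theta)^j$, $j\ge0$.
>
> 3: **Added Noise:** Add $N_i$ fresh independent draws from $\nu$ to $X_i^*$. Leave the clean examples unchanged.
>
> 4: **Output:** The naive classifier trained on the union of the two samples.

More generally, one could add to each example an independent vector with any prescribed law. The average noise law then has the form

$$\mu=s\kappa_0+(1-s)\,\nu*\kappa_1\tag{6}$$

for probability laws $\kappa_0$ and $\kappa_1$. Its noise level is $D(\mu)\triangleq\int\|x\|^2\mu(dx)$.

**Theorem 3.** *The law $\mu$ produced by Algorithm 1 satisfies*

$$\alpha(\mu)\ge\beta\quad\text{and}\quad D(\mu)=\beta\,\frac n{\tilde n}\,D.$$

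*Conversely, fix $s$ and a centered law $\nu_0$ on $\mathbb R$ with finite positive variance, and let $\nu=\nu_0^{\otimes p}$. As $p\to\infty$, uniformly over all laws of the form (6),*

$$D(\mu)\ge(1-o(1))\,\alpha(\mu)\,\frac n{\tilde n}\,D.\tag{7}$$

The proof is in Appendix B.4. In this regime, the product of the constant and the noise level cannot be brought below $Dn/\tilde n$. Plain pooling ($\beta=s$) is one end of the optimal curve. At the other end ($\beta=1$), the minimal risk on augmented data bounds the clean risk of the minimizer with no extra factor.

## 4 EXAMPLES

### 4.1 Common Noise Models

Write $\hat\nu$ for the characteristic function of $\nu$. The following is proved in Appendix B.5.

**Proposition 1.**

*(a). $\alpha(\nu)=1$ if and only if $\nu$ is GID. This holds for $\nu=n^{-1}\sum_i\nu_i$ whenever $\nu_i$ is the law of $\xi_{\tau_iT}$, for one Lévy process $\xi$ and arbitrary $\tau_i\ge0$.*

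*(b). If $\mathbb E\exp\langle\lambda,e\rangle<\infty$ for all $\lambda\in\mathbb R^p$, then $\alpha(\nu)=\mathbb P(e=0)$.*

*(c). If $t^2\hat\nu(tv)\to0$ as $t\to\infty$ for some $v\in\mathbb R^p$, then $\alpha(\nu*\kappa)=0$ for every probability law $\kappa$.*

*(d). Let $p=1$ and $e=G+W$, where $G$ is Laplace and $W$ is independent of $G$ with all exponential moments finite. Then $\alpha(\nu)=\mathbb P(W=0)$.*

Table 1: Worst ratio of clean to noisy risk for the naive classifier.

| Training noise | Exact constant | Part |
|---|---|---|
| Multivariate Laplace with covariances $\tau_i\Sigma$, for any $\tau_i\ge0$ | $1$ | (a) |
| Gaussian, of any positive level | $\infty$ | (b) |
| Gaussian, pooled with a fraction $s$ of clean data | $1/s$ | (b) |
| Gaussian, pooled with data having small Gaussian errors | $\infty$ | (b) |
| Gaussian plus any further independent noise | $\infty$ | (c) |
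| Independent Laplace coordinates, $p\ge2$ | $\infty$ | (c) |
| Scalar Laplace, plus a Gaussian outlier with probability $q$ | $1/(1-q)$ | (d) |

### 4.2 The Bayes Classifier in High Dimension

The extremal classes in Theorem 1 come from a separation argument. The next result, proved in Appendix B.6, shows the same failure for the class of all measurable $\{-1,+1\}$-valued classifiers.

**Proposition 2.** *Fix a law $\nu_0\ne\delta_0$ on $\mathbb R$ and numbers $0\le s<q<1$. Let the training noise be $s\delta_0+(1-s)\nu_0^{\otimes p}$. There are data distributions, with $X$ having a density, for which the following hold as $p\to\infty$. The clean Bayes error tends to $0$, and the noisy Bayes error tends to $s(1-q)$. Every Bayes classifier for the noisy data has clean error at least $1-q-o(1)$.*

For $s=0$ and small $q$, the classifier is almost always right on noisy inputs and almost always wrong on clean ones. With independent coordinates, a single input reveals how much noise it carries, and the classifier can use that amount to predict the label. Multiplying Gaussian noise by the random scale $\sqrt T$ rules out this failure in every dimension.

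## 5 DISCUSSION

The effective clean fraction determines how far the noisy risk of the naive classifier can understate its clean risk. For Gaussian noise it is just the proportion of exactly clean examples, and geometric augmentation raises any positive proportion to one.

The results have limits. The constant is a worst case over classes, and a particular class in a fixed dimension may admit a smaller one. Inequality (4) is sharp, but we do not claim that the resulting rate in (5) is. Algorithm 1 improves what the noisy risk certifies, and it need not reduce the clean risk on a given distribution.

Independence of $e$ and $(X,Y)$ is also essential. In the Berkson model $X=X^*+e$, no nonzero noise admits a finite constant. To see this, take $X^*=0$, $Y=1$, the hinge loss, and the shifts of $f(x)=1-\min(\|x\|,1)$. Then $f$ has noisy risk zero and positive clean risk.

## REFERENCES

Anonymous (n.d.). Mitigating input noise in binary classification: A unified framework with data augmentation. Manuscript under double-blind review.

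Berg, C. and Forst, G. (1975). *Potential Theory on Locally Compact Abelian Groups*. Springer.

Cannings, T. I., Fan, Y., and Samworth, R. J. (2020). Classification with imperfect training labels. *Biometrika*, 107:311–330.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, 89:1314–1328.

Courrège, P. (1966). Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum. *Séminaire Brelot–Choquet–Deny*, 10.

Dao, T., Gu, A., Ratner, A. J., Smith, V., De Sa, C., and Ré, C. (2019). A kernel theory of modern data augmentation. In *International Conference on Machine Learning*.

Hong, H. and Tamer, E. (2003). A simple estimator for nonlinear error in variable models. *Journal of Econometrics*, 117:1–19.

Hunt, G. A. (1957). Markoff processes and potentials II. *Illinois Journal of Mathematics*, 1:316–369.

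Klebanov, L. B., Maniya, G. M., and Melamed, I. A. (1985). A problem of Zolotarev and analogs of infinitely divisible and stable distributions in a scheme for summing a random number of random variables. *Theory of Probability and Its Applications*, 29:791–794.

Loustau, S. and Marteau, C. (2013). Noisy classification with boundary assumptions. arXiv:1307.3369.

Mohri, M., Rostamizadeh, A., and Talwalkar, A. (2018). *Foundations of Machine Learning*. MIT Press.

Pal, A. and Sulam, J. (2023). Understanding noise-augmented training for randomized smoothing. *Transactions on Machine Learning Research*.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Schilling, R. L., Song, R., and Vondraček, Z. (2012). *Bernstein Functions*, second edition. De Gruyter.

Tahmassebpur, J., Bhuiyan, A., Kim, H., and Lesser, O. (2026). Neural networks become centroid classifiers when trained on heavily corrupted inputs. arXiv:2606.11319.

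# APPENDICES: TECHNICAL DETAILS

## A FACTS ABOUT LÉVY PROCESSES

The *exponent* of a Lévy process is the continuous function $\psi$ with $\mathbb E\exp(i\langle t,\xi_u\rangle)=\exp(-u\psi(t))$ for all $u\ge0$. It satisfies $\operatorname{Re}\psi\ge0$, and $\xi_T$ has characteristic function $1/(1+\psi)$. We use these standard facts (Sato 1999; Berg and Forst 1975, Section 7).

(F1) For $c\ge0$ and a probability law $\kappa$, the function $c(1-\hat\kappa)$ is an exponent. A continuous pointwise limit of exponents is an exponent.

(F2) The function $\sqrt{|\psi|}$ is subadditive. Hence $|\psi(t)|=O(1+\|t\|^2)$.

(F3) For $u>0$, $\mathbb E\exp\langle\lambda,\xi_u\rangle=(\mathbb E\exp\langle\lambda,\xi_1\rangle)^u$ in $(0,\infty]$. If $\mathbb E\|\xi_u\|^2$ is finite for one $u>0$, it is finite for all $u$, and the mean and covariance of $\xi_u$ are linear in $u$.

(F4) For $p=1$, the limit $c=\lim_{|t|\to\infty}\psi(t)/t^2\ge0$ exists, and $\xi_1$ is the sum of an $N(0,2c)$ variable and an independent variable.

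**Lemma A.1.** *Suppose that $\gamma_k*\rho_k\to\nu$ weakly, where the $\gamma_k$ are GID and the $\rho_k$ are probability laws with $\liminf_k\rho_k(\{0\})\ge\beta>0$. Then $\nu=\gamma*\rho$ with $\gamma$ GID and $\rho(\{0\})\ge\beta$.*

*Proof.* For large $k$ we have $\gamma_k*\rho_k\ge(\beta/2)\gamma_k$, so $(\gamma_k)$ is tight. Writing $W_k=(G_k+W_k)-G_k$, with independent $G_k\sim\gamma_k$ and $W_k\sim\rho_k$, shows that $(\rho_k)$ is tight. Along a subsequence, $\gamma_k\to\gamma$ and $\rho_k\to\rho$. Then $\nu=\gamma*\rho$, and $\rho(\{0\})\ge\beta$ because $\{0\}$ is closed.

The exponents $\psi_k=1/\hat\gamma_k-1$ are uniformly bounded near the origin, since $\hat\gamma_k\to\hat\gamma$ locally uniformly. By (F2), they are bounded at every point. So $\hat\gamma$ has no zeros, and $\psi_k\to1/\hat\gamma-1$ pointwise. By (F1) this limit is an exponent, so $\gamma$ is GID. ∎

## B PROOFS OF THEORETICAL RESULTS

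### B.1 Proof of Lemma 1

We have $r^*(a)=\mathbb E\int_0^\infty\exp(-u)\,r(a+\xi_u+W)\,du$. Take $a=0$ and split the integral at a stopping time $\tau$ of $\xi$. On $[0,\tau]$ keep only the event $W=0$, and on $(\tau,\infty)$ use the strong Markov property. This gives

$$r^*(0)\ge\beta\,\mathbb E\int_0^\tau\exp(-u)\,r(\xi_u)\,du+\mathbb E\{\exp(-\tau)\,r^*(\xi_\tau)\},\tag{B.1}$$

where the last integrand is zero if $\tau=\infty$. Taking $\tau=t$ and using $r^*\ge m$ gives (2).

Suppose that $r^*(0)=m$. By right continuity of paths and Fatou's lemma, $\liminf_{u\downarrow0}\mathbb E\,r(\xi_u)\ge r(0)$. Dividing (2) by $t$ and letting $t\downarrow0$ gives $\beta r(0)\le m$.

Finally, suppose that $\xi$ has continuous paths and that $r^*\ge r^*(0)$ on a closed ball $B$ about $0$. Let $\tau>0$ be the hitting time of its boundary, and put $z=\mathbb E\exp(-\tau)<1$. By (B.1),

$$r^*(0)\ge\beta(1-z)\inf_Br+z\,r^*(0).$$

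Thus $r^*(0)\ge\beta\inf_Br$. Shrinking $B$ completes the proof. ∎

### B.2 Proof of Theorem 1

For (3), let $r(a)=R_\varphi(f^*_a)$. By (1) and shift invariance, $r^*$ is minimized at $0$. Apply Lemma 1 to each factorization of $\nu$ and take the supremum.

For the converse, fix $\beta\in(\alpha(\nu),1]$.

**Step 1: A closed convex set that misses $\hat\nu$.**

Give the space of continuous functions $\mathbb R^p\to\mathbb C$ the topology of locally uniform convergence. This topology is locally convex and metrizable. Consider the convex set

$$\mathcal C=\big\{\hat\rho-c(1-\hat\kappa)\hat\nu:\ c\ge0,\ \rho\text{ and }\kappa\text{ probability laws},\ \rho(\{0\})\ge\beta\big\}.$$

Suppose that $\hat\nu$ lies in the closure of $\mathcal C$. By (F1), there are exponents $\psi_k$ and laws $\rho_k$ with $\rho_k(\{0\})\ge\beta$ such that $\hat\rho_k-(1+\psi_k)\hat\nu\to0$ pointwise. Since $|1+\psi_k|\ge1$,

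$$\frac{\hat\rho_k}{1+\psi_k}\to\hat\nu\quad\text{pointwise}.$$

Lévy's continuity theorem and Lemma A.1 give $\alpha(\nu)\ge\beta$, a contradiction. So $\hat\nu$ is not in the closure of $\mathcal C$.

**Step 2: Separation.**

By the Hahn–Banach theorem, there are a continuous real-linear functional $\Lambda$ and a $\delta>0$ with $\Lambda(g)\ge\Lambda(\hat\nu)+\delta$ for all $g\in\mathcal C$. By the Riesz representation theorem, $\Lambda(g)=\operatorname{Re}\int g\,d\pi$ for a compactly supported complex measure $\pi$. Put

$$r(x)=\operatorname{Re}\int\exp(i\langle t,x\rangle)\,\pi(dt).\tag{B.2}$$

This function is bounded and Lipschitz, and $\Lambda(\hat\mu)=\int r\,d\mu$ for every finite signed measure $\mu$. Choosing $\rho=\beta\delta_0+(1-\beta)\delta_x$ and $\kappa=\delta_a$ gives

$$\beta r(0)+(1-\beta)r(x)+c\{r^*(a)-r^*(0)\}\ge r^*(0)+\delta$$

for all $x$, $a$ and $c\ge0$. Letting $c\to\infty$ shows that $r^*(a)\ge r^*(0)$.

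The inequality is unchanged if a constant is added to $r$, so we may assume $\inf r=0$. Taking $c=0$ and the infimum over $x$ gives $\beta r(0)>r^*(0)$. After multiplying by a positive number, we have a function of the form (B.2) with

$$0\le r\le1,\qquad r^*(0)=\min r^*<\beta r(0).\tag{B.3}$$

**Step 3: The hinge loss.**

Let $X=0$, $Y=1$ and $f^*=1-r$, and let $\mathcal F$ be the convex hull of the shifts of $f^*$. Then $R_\varphi(f^*_a)=r(a)$. The noisy hinge risk is affine on $\mathcal F$, so (B.3) shows that $f^*$ minimizes it and that $\beta R_\varphi(f^*)>R^*_\varphi(f^*)$.

The class is uniformly Lipschitz. Also, $f^*$ has the form (B.2) for some measure $\pi'$. Hence for any points $x_1,\dots,x_n$,

$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_j\sigma_jf(x_j)\Big|\le\int\mathbb E\Big|\frac1n\sum_j\sigma_j\exp(i\langle t,x_j\rangle)\Big|\,|\pi'|(dt)\le\frac{|\pi'|(\mathbb R^p)}{\sqrt n}.$$

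**Step 4: The 0-1 loss.**

We first make the minimum in (B.3) well separated. Let $U$ be uniform on a ball about $0$ on which $|\hat\nu|\ge1/2$, and put

$$w(a)=\operatorname{Re}\mathbb E\{\exp(i\langle U,a\rangle)/\hat\nu(U)\}.$$

Then $w$ is Lipschitz, $|w|\le2$, and $w^*(a)=\mathbb E\cos\langle U,a\rangle$. So $w^*(0)=1$, and the supremum of $w^*$ outside any neighborhood of $0$ is less than $1$.

Replace $r$ by $\{r+\epsilon(2-w)\}/(1+4\epsilon)$ for a small $\epsilon>0$. Then (B.3) still holds. In addition, the infimum of $r^*$ outside any neighborhood of $0$ exceeds $r^*(0)$.

For small $\eta>0$, partition $\mathbb R^p$ into cubes of side $\eta^2$. In the cube with center $x$, choose a box of relative volume $r(x)$, and let $A$ be the union of these boxes. Let $f=-1$ on $A$ and $f=1$ elsewhere, and let $\mathcal F$ consist of the shifts of $f$. Take $Y=1$ and $X$ uniform on $[0,\eta]^p$. The clean error of $f_a$ is $r_\eta(a)=\mathbb P(X+a\in A)$.

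Apart from a fraction $O(\eta)$ of its volume, $a+[0,\eta]^p$ is a union of grid cubes whose centers are within $\eta\sqrt p$ of $a$. Therefore $\sup|r_\eta-r|=O(\eta)$, and $r^*_\eta\to r^*$ uniformly. For small $\eta$, the continuous function $r^*_\eta$ thus has a global minimizer $a_\eta$, and $a_\eta\to0$. The classifier $f_{a_\eta}$ is a naive classifier, and

$$\beta r_\eta(a_\eta)-r^*_\eta(a_\eta)\to\beta r(0)-r^*(0)>0.\qquad∎$$

### B.3 Proof of Theorem 2

**Step 1: Proof of (4).**

Write $G=\xi_T$. By (F3), $\mathbb E\xi_u=0$ and $\mathbb E\|\xi_u\|^2=uD_G$. The function $r(a)=R_\varphi(f_a)$ is $L$-Lipschitz, so $\mathbb E\,r(\xi_u)\ge r(0)-L\sqrt{uD_G}$.

Put $m=\inf r^*$, $\Delta=\Delta(f)=r^*(0)-m$, $h=\beta r(0)-m$ and $b=\beta L\sqrt{D_G}$. We must show that $h-\Delta\le(3b^2\Delta)^{1/3}$, and we may assume $h>0$. By (2),

$$\Delta\ge\int_0^t\exp(-u)(h-b\sqrt u)\,du\quad\text{for all }t>0.$$

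If $b=0$, let $t\to\infty$. Otherwise put $z=h/b$ and $F(z)=\int_0^z\exp(-x^2)\,dx$. Taking $t=z^2$ gives

$$\Delta\ge\mathbb E(h-b\sqrt T)_+=b\{z-F(z)\}.\tag{B.4}$$

We claim that $F(z)^3\le3\{z-F(z)\}$. Both sides vanish at $0$, and the inequality between their derivatives follows from $F(z)^2\le z^2\le\exp(z^2)-1$. Using (B.4) twice,

$$h-\Delta\le bF(z)\le\big[3b^3\{z-F(z)\}\big]^{1/3}\le(3b^2\Delta)^{1/3}.$$

**Step 2: Sharpness.**

Let $G=\sqrt{D_GT/p}\,Z$ with $Z\sim N(0,I_p)$. Let $W$ equal $0$ with probability $\beta$ and a fixed vector $v$ otherwise. Take $X=0$, $Y=1$, the hinge loss, and the shifts of $f(x)=1-(h-L\|x\|)_+$, where $0<h\le1$.

Then $R_\varphi(f)=h$. Distant shifts have noisy risk tending to $0$, so $\Delta(f)=R^*_\varphi(f)$. Letting $\|v\|\to\infty$ and then $p\to\infty$,

$$\Delta(f)\to\beta\,\mathbb E(h-L\sqrt{D_GT})_+\le\beta\int_0^\infty(h-L\sqrt{D_Gu})_+\,du=\frac{\beta h^3}{3L^2D_G}.$$

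If (4) held with a constant $c<3$, we would get $\beta h\le O(h^3)+(c/3)^{1/3}\beta h$. A larger exponent would give $\beta h=o(h)$. Both fail as $h\downarrow0$.

**Step 3: Proof of (5).**

Symmetrization requires independence but not identical laws. Together with the contraction inequality (Mohri, Rostamizadeh, and Talwalkar 2018), it gives

$$\mathbb E\sup_{f\in\mathcal F}\{R^*_\varphi(f)-\hat R^*_\varphi(f)\}\le2L_\varphi\mathcal R_n.$$

Hence $\mathbb ER^*_\varphi(\hat f^*)\le\mathbb E\hat R^*_\varphi(\hat f^*)+2L_\varphi\mathcal R_n$. Since $\mathbb E\hat R^*_\varphi(\hat f^*)\le\inf_{\mathcal F}R^*_\varphi$, shift invariance also gives $\mathbb E\Delta(\hat f^*)\le2L_\varphi\mathcal R_n$. Apply (4) to $\hat f^*$, take expectations, and use concavity of the cube root. ∎

### B.4 Proof of Theorem 3

**Step 1: The algorithm.**

The added noise has law $\gamma=\sum_{j\ge0}\theta(1-\theta)^j\nu^{*j}$. Since $1/\hat\gamma=1+\theta^{-1}(1-\theta)(1-\hat\nu)$, this law is GID by (F1). From $\gamma=\theta\delta_0+(1-\theta)\nu*\gamma$ and $\beta\theta=s$, we get

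$$\gamma*\{\beta\delta_0+(1-\beta)\nu\}=s\delta_0+(1-s)\,\nu*\gamma=\mu.$$

So $\alpha(\mu)\ge\beta$. Each noisy example carries on average $1/\theta$ independent centered draws from $\nu$. Thus $D(\mu)=(1-s)D/\theta=\beta Dn/\tilde n$.

**Step 2: A variance inequality.**

In this step let $e\sim\mu$, where $\mu$ is any law with mean $b$ and $V=\mathbb E\|e-b\|^2<\infty$. Suppose that every open ball of radius $\varrho$ has $\mu$-measure at most $Q\in(0,1)$. We claim that

$$V\ge\alpha(\mu)\,\varrho^2\,\frac{1-Q}Q.\tag{B.5}$$

Fix $0<M<\varrho^2(1-Q)/Q$. Choose $\varrho_1\in(0,\varrho)$ with $\varrho^2-\varrho_1^2<\varrho^2(1-Q)-MQ$. Let $\chi:\mathbb R^p\to[0,1]$ be continuous, equal to $1$ for $\|x\|\le\varrho_1$ and to $0$ for $\|x\|\ge\varrho$. Define

$$r(x)=(\|x-b\|^2-\varrho^2)_++M\chi(x).$$

Then $r^*$ is finite and continuous, and

$$r^*(0)=V-\mathbb E\min(\|e-b\|^2,\varrho^2)+M\,\mathbb E\chi(e)\le V-\varrho^2(1-Q)+MQ.$$

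For $\|a\|\ge\varrho_1$,

$$r^*(a)\ge\mathbb E\|a+e-b\|^2-\varrho^2\ge V-(\varrho^2-\varrho_1^2)>r^*(0).$$

So $r^*$ has a global minimizer $a_0$ with $\|a_0\|<\varrho_1$. Lemma 1, applied to $r(a_0+\cdot)$ and to each factorization of $\mu$, gives

$$\alpha(\mu)M\le\alpha(\mu)\,r(a_0)\le r^*(a_0)\le r^*(0)\le V.$$

Letting $M$ increase to its upper limit proves (B.5).

**Step 3: Proof of (7).**

Let $\sigma^2$ be the variance of $\nu_0$, so that $D=p\sigma^2$, and fix $\delta\in(0,1/2)$. For $K>0$, put

$$g_K(a)=\int\min\{(x-a)^2,K\}\,\nu_0(dx).$$

The functions $\min(g_K,\sigma^2)$ extend continuously to $[-\infty,\infty]$ and increase to $\sigma^2$ as $K\to\infty$. By Dini's theorem, $\inf_ag_K(a)\ge(1-\delta)\sigma^2$ for some $K$.

Put $\varrho^2=(1-2\delta)D$. Apply Hoeffding's inequality to the truncated squared coordinates of a draw from $\nu$, measured from an arbitrary center. It shows that every open ball of radius $\varrho$ has $\nu$-measure at most $q_p=\exp(-2p\delta^2\sigma^4/K^2)$.

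The same bound holds for $\nu*\kappa_1$. So (B.5) applies to every law (6) of finite noise level, with $Q=s+(1-s)q_p$. Since $D(\mu)\ge V$,

$$D(\mu)\ge\alpha(\mu)(1-2\delta)D\,\frac{(1-s)(1-q_p)}{s+(1-s)q_p}.$$

Let $p\to\infty$ and then $\delta\downarrow0$, and note that $(1-s)/s=n/\tilde n$. ∎

### B.5 Proof of Proposition 1

(a). A GID law has $\alpha=1$ by definition, and the converse is Lemma A.1 with $\beta=1$.

For the second claim, $g(z)=n^{-1}\sum_i(1+\tau_iz)^{-1}$ is a Stieltjes function. The reciprocal of a nonzero Stieltjes function is a Bernstein function (Schilling, Song, and Vondraček 2012, Theorem 7.3). Since $g(0)=1$, it follows that $1/g-1$ is the Laplace exponent of a subordinator $S$, which we take independent of $\xi$. Then $S_T$ has Laplace transform $g$, so it has the law of $\tau_IT$ with $I$ uniform on $\{1,\dots,n\}$. Thus $\nu$ is the law at time $T$ of the Lévy process $u\mapsto\xi_{S_u}$.

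(b). Let $\xi_T+W\sim\nu$ be a factorization with $\mathbb P(W=0)>0$. Restricting to the event $W=0$ shows that $\mathbb E\exp\langle\lambda,\xi_T\rangle$ is finite whenever $\mathbb E\exp\langle\lambda,e\rangle$ is. By (F3), every such $\lambda$ satisfies

$$\log\mathbb E\exp\langle\lambda,\xi_1\rangle<1.\tag{B.6}$$

If this holds for all $\lambda$, then $\xi_1=0$ almost surely. Hence $W\sim\nu$, which proves (b).

(c). Let $\nu*\kappa=\gamma*\rho$ with $\hat\gamma=1/(1+\psi)$. By (F2), $|\hat\rho(tv)|\le|1+\psi(tv)|\,|\hat\nu(tv)|\to0$. Therefore

$$\rho(\{0\})\le\rho(\{x:\langle v,x\rangle=0\})=\lim_{M\to\infty}\frac1{2M}\int_{-M}^M\hat\rho(tv)\,dt=0.$$

(d). Rescale so that $G$ has characteristic function $1/(1+t^2)$, and let $\rho$ be the law of $W$. Take any factorization $\hat\nu=\hat\rho'/(1+\psi)$ with $\rho'(\{0\})>0$, and let $c$ be as in (F4).

Inequality (B.6) holds for $|\lambda|<1$. By (F4) and the Cauchy–Schwarz inequality, the sum of its left sides at $\lambda$ and $-\lambda$ is at least $2c\lambda^2$. Hence $c\le1$.

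As $|t|\to\infty$,

$$\hat\rho'(t)=\hat\rho(t)\,\frac{1+\psi(t)}{1+t^2}=c\hat\rho(t)+o(1).$$

Averaging over $t$ as in (c) gives $\rho'(\{0\})=c\rho(\{0\})\le\rho(\{0\})$. The given factorization attains this value. ∎

### B.6 Proof of Proposition 2

Let $P_j=\{N(0,1)*\nu_0^{*j}\}^{\otimes p}$ for $j=0,1,2$. The three coordinate laws are distinct, since equality of any two would force $\hat\nu_0\equiv1$ by continuity. By the law of large numbers, there are disjoint sets $A_j\subset\mathbb R^p$ with $P_j(A_j)\to1$.

With probability $q$, let $Y=1$ and $X\sim P_0$. Otherwise let $Y=-1$ and $X\sim P_1$. The clean Bayes error tends to $0$. The noisy inputs of the two classes have the measures

$$q\{sP_0+(1-s)P_1\}\quad\text{and}\quad(1-q)\{sP_1+(1-s)P_2\}.$$

The classifier that predicts $-1$ exactly on $A_2$ has noisy error $s(1-q)+o(1)$. For an arbitrary classifier $f$, put $x=P_1(f=-1)$. Its noisy error is at least

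$$q(1-s)x+(1-q)s(1-x)=s(1-q)+(q-s)x.$$

So the noisy Bayes error tends to $s(1-q)$, and every noisy Bayes classifier has $x=o(1)$. Its clean error is at least $(1-q)(1-x)=1-q-o(1)$. ∎
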